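# Feynman meets Cauchy–Binet: how tails govern the cost of sampling a product of $t$-experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Gower, Blei and Saul proposed products of $t$-experts as a variational family, and they sampled these products by importance sampling on the simplex. We ask how efficient any sampler for this family can be. The answer depends on the degrees of freedom $\nu$ of the product. Under the randomized strong exponential time hypothesis, sampling or normalizing a product in $D$ dimensions takes worst-case time $D^{(1-o(1))\nu}$ for large integers $\nu$. Conversely, every integrable product can be sampled and normalized to accuracy $\varepsilon\ge2^{-L}$ in time $L^{O(\lceil\nu\rceil\log L)}\varepsilon^{-O(1)}$, where $L$ is the input size with the weights written in unary. For fixed $\nu$ this is quasi-polynomial, whatever the number of dimensions, experts or modes. The original sampler needs exponentially many draws already for two experts and $\nu=1$. Our upper and lower bounds differ by a logarithmic factor in the exponent.

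## 1 Introduction

A variational family is useful only if its members can be sampled. Cai et al. [1], building on [2], study the product of experts (PoE)

$$
q(z)=\frac1{C_\alpha}\prod_{k=1}^K A_k(z)^{-\alpha_k},\qquad A_k(z)=1+(z-\mu_k)^\top\Lambda_k(z-\mu_k),\qquad z\in\mathbb R^D. \tag{1}
$$

With a Feynman identity, they write $q$ as a continuous mixture of $t$-distributions whose degrees of freedom are

$$\nu=2\textstyle\sum_k\alpha_k-D.$$

They then sample the mixing variable by reweighting Dirichlet draws. They give no bound on the number of draws needed, and they suggest that better samplers may exist.

It is not clear how much better a sampler could be. The mixing variable has $K-1$ dimensions and is not log-concave in general. The density itself can have exponentially many modes. For example, placing experts $1+(z_i\pm3)^2$ with weight $(D+1)/(4D)$ on every coordinate gives $2^D$ modes with $\nu=1$.

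In this paper we determine the worst-case cost up to a logarithmic factor in the exponent. Our lower bound assumes the randomized strong exponential time hypothesis (SETH). It shows that no method can save a constant fraction of the exponent in $D^\nu$ for large integers $\nu$ (Theorem 3.1). Our main result is that $\nu$ is the only source of exponential cost. With unary weights, and with no condition on the locations or scales beyond integrability, time $\exp(O(\lceil\nu\rceil\log^2L))$ suffices for constant accuracy (Theorem 4.3). We know of no published worst-case guarantee for this family.

The algorithm adds a discrete latent variable to the Feynman representation. This variable consists of a basis from the Cauchy–Binet expansion of a determinant, together with a short list of swaps. Given it, the mixing variable is log-concave. We show that a Gibbs-like chain with $O(\log L)$ lucky guesses of the swaps can reach any region that has mass. The same argument shows that the Gibbs sampler cannot split into many isolated regions. A particle method then recovers the weights of the regions. Appendix A credits the tools that we borrow.

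## 2 A discrete latent variable for products of experts

### 2.1 The Feynman representation in logarithmic coordinates

We assume that $K\ge2$, that $\mu_k$, $\Lambda_k\succeq0$ and $\alpha_k>0$ are rational, and that the product is integrable. Integrability forces $\nu>0$ and $\sum_k\Lambda_k\succ0$.

The *size* $L$ is the bit length of the input, plus $\sum_k\alpha_k$, plus the least common denominator of the weights. Thus the weights are in unary, while locations and scales may be exponentially large or small. Real numbers are handled to $\mathrm{poly}(L)$ bits, and we suppress the exponentially small rounding errors.

For $w$ in the simplex, let $y_k=\log(w_k/w_K)$. We regard $y$ as a point of $\mathbb R^{K-1}$, with $y_K=0$. Define

$$
U(y)=\det\sum_ke^{y_k}\Lambda_k,\qquad S(y)=\min_z\sum_ke^{y_k}A_k(z),\qquad f(y)=e^{\alpha\cdot y}\,U(y)^{-1/2}S(y)^{-\nu/2}.
$$

In these coordinates, the results of [1, §2.3] read

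$$
C_\alpha=\frac{\Gamma(\frac12)^D\,\Gamma(\frac\nu2)}{\prod_k\Gamma(\alpha_k)}\int f(y)\,dy. \tag{2}
$$

Moreover, if $y$ has density proportional to $f$, then one draw from an explicit $t$-distribution turns $y$ into a sample from $q$. It therefore suffices to sample and integrate $f$.

All but a fraction $2^{-L}/8$ of $\int f$ lies in a box $V_0=[-R,R]^{K-1}$ with $1\le R\le\mathrm{poly}(L)$ (Appendix B.1).

### 2.2 The Dirichlet proposal can miss the mass

> **Result 2.1.** Let $K=2$, $\mu_1=\mu_2=0$, $\Lambda_1=I$, $\Lambda_2=81I$ and $\alpha_1=\alpha_2=(D+1)/4$, so that $\nu=1$. There is a constant $c>0$ such that the following holds for large $D$. With at most $e^{cD}$ draws, the Dirichlet estimator of $C_\alpha$ is at most $e^{-cD}C_\alpha$ with probability at least $1-2e^{-cD}$.

To see this, note that the proposal has density proportional to $\cosh(y/2)^{-(D+1)/2}$, whereas

$$f(y)\propto\cosh\big(\tfrac{y-\log81}{2}\big)^{-D/2}\cosh(y/2)^{-1/2}.$$

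So for some $c>0$, the event $\{y>\log9\}$ has probability at most $e^{-2cD}$ under the proposal and at least $1-e^{-2cD}$ under $f$. Except with probability $e^{-cD}$, no draw lands in this event. The draws outside it contribute at most $e^{-2cD}C_\alpha$ in expectation, and Markov's inequality gives the result.

### 2.3 Bases and hints

Write each $\Lambda_k$ as a sum of $\operatorname{rank}\Lambda_k$ terms $a_ia_i^\top$, using its rational $LDL^\top$ factorization. This gives $n\le KD$ *rows* $a_i$, and we let $k(i)$ be the expert that owns row $i$. A *basis* $B$ is a set of $D$ linearly independent rows. With $y(B)=\sum_{i\in B}y_{k(i)}$, the Cauchy–Binet formula says that

$$
p_y(B)=\frac{\det(a_i:i\in B)^2\,e^{y(B)}}{U(y)}
$$

is a probability distribution on bases. In particular, $\log U$ is convex, and its Bregman divergence is

$$
\Delta(y',y):=\log U(y')-\log U(y)-\nabla\log U(y)\cdot(y'-y)=\mathrm{KL}(p_y\,\|\,p_{y'}). \tag{3}
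$$

Each basis determines a point $z_B$, at which $a_i^\top(z_B-\mu_{k(i)})=0$ for all $i\in B$. Let

$$S_B(y)=\sum_ke^{y_k}A_k(z_B).$$

Then $S_B\ge S$, and $\log S_B$ is convex. The function $\log S$ need not be convex, so we would like to replace $S$ by some $S_B$. A basis drawn at the wrong $y$ can be a poor substitute, but a few swaps improve it. Set

$$N=4nD,\qquad \kappa=\lceil2\nu\rceil.$$

Let $nD$ of the labels $1,\dots,N$ name the swaps "replace the $i$th row of the basis by row $j$." The other labels do nothing, as does any swap that would not produce a basis. A *hint* $h\in\{1,\dots,N\}^\kappa$ is a sequence of $\kappa$ labels, and $B^h$ is the basis obtained by applying them to $B$. The error left by the best hint is

$$\delta(B,y)=\min_h\log\frac{S_{B^h}(y)}{S(y)}.$$

> **Result 2.2 (Swaps divide the error).** For every $y$ and every distribution $\lambda$ on bases,
> $$\mathbb E_{B\sim\lambda}\,\delta(B,y)\le\frac{\mathrm{KL}(\lambda\,\|\,p_y)}{\kappa}+2\log N.$$

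The proof is in Appendix B.2.

### 2.4 Joint density

Our discrete latent variable is the pair $\omega=(B,h)$. Define

$$
f_\omega(y)=f(y)\,p_y(B)\Big(\frac{S(y)}{S_{B^h}(y)}\Big)^{\nu/2},\qquad F=\sum_\omega f_\omega.
$$

> **Result 2.3 (A mixture of log-concave densities).** Each function $-\log f_\omega-\frac32\log U$ is convex, and $N^{-\kappa}\le F/f\le N^\kappa$.

Indeed, the first function is $\frac\nu2\log S_{B^h}$ plus an affine term. The upper bound on $F/f$ counts the hints. The lower bound follows from Jensen's inequality and Result 2.2 with $\lambda=p_y$, which give $F/f\ge N^{-\nu}$.

For a box $V\subseteq V_0$, let $\Pi_V$ be the distribution of $(y,\omega)$ proportional to $f_\omega(y)1_V(y)$. Let $\pi_V\propto F1_V$ be its marginal, and write $\pi=\pi_{V_0}$.

The Gibbs kernel $P_V$ draws $\omega$ given $y$, and then a new $y$ given $\omega$. It is reversible for $\pi_V$, and its spectrum lies in $[0,1]$. It can mix very slowly, and we never assume otherwise.

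## 3 A lower bound for every sampler

We use SETH [3] in the following form. For no $\beta>0$ can a randomized algorithm decide the satisfiability of CNF formulas with $v$ variables and $m$ clauses in time $2^{(1-\beta)v}\mathrm{poly}(m)$.

> **Theorem 3.1.** Assume SETH, and fix $\beta\in(0,1)$ and $b>0$. For every sufficiently large integer $\nu$, consider the products (1) with $\nu$ degrees of freedom and all $\Lambda_k\succ0$. No randomized algorithm with running time $O(D^{(1-\beta)\nu}L^b)$ can perform either of the following tasks on all of them:
>
> 1. estimate $C_\alpha$ within a factor $2^K$, with probability $2/3$;
> 2. sample $q$ within total variation distance $1/2$.

The construction spends one degree of freedom on each of $\nu-1$ selectors. A selector concentrates its mass near the vertices of a simplex with about $D/\nu$ vertices, and each vertex encodes an assignment to one block of variables. The last degree of freedom pays for sharpening the selectors and for experts that reward satisfied clauses. Appendix C gives the proof.

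## 4 A nearly matching algorithm

We halve $V_0$ repeatedly, cycling through the coordinates, and call the resulting boxes *cells*. We stop at a level $J\le\mathrm{poly}(L)$ at which all sides are at most $1/(8L)$. The functions $\log f$ and $\log f_\omega$ are $4L$-Lipschitz in $\ell_\infty$. Hence $f$, $f_\omega$ and $F$ each vary by less than a factor of 2 on a leaf.

### 4.1 Finding the mass

The *scout* in a cell $V$ starts at the center of $V$ and makes $T=1+\lceil6\log(3DR)\rceil$ moves. From a point $x$, it draws $B\sim p_x$ and a uniformly random hint $h$. It then moves to a sample from $\Pi_V(\cdot\mid B,h)$.

Let $Q_V$ be the distribution of its final position, and define

$$
G=30N^{\kappa(T+18)},\qquad \Phi_V(A,A')=\int_AP_V(y,A')\,\pi_V(dy).
$$

> **Result 4.1 (The scout finds every trap).** For every cell $V$ and all measurable $A,E\subseteq V$:
>
> (a) $Q_V(A)\ge\pi_V(A)^6/G$.
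>
> (b) If $Q_V(E)<1/G$, then $\Phi_V(A,V\setminus E)\ge\pi_V(A)^{12}/G$.

Part (a) says that the scout visits every set with mass. Part (b) says more: if a set traps the Gibbs sampler well enough, then the scout visits it with probability at least $1/G$, however small its mass.

### 4.2 Weighing the mass

We cannot evaluate the density of $Q_V$, so we cannot use it directly for importance sampling. Instead we descend through the cells with a population of particles, and we record the probability of each choice. The population must be replenished at every level.

Given an accuracy $\varepsilon$, set

$$
\eta=\frac{\varepsilon}{800J^2N^{2\kappa}},\qquad M=\frac{4G}\eta,\qquad s=\Big\lceil\Big(\frac{2M}{\eta^2}\Big)^{12}\Big\rceil,\qquad\theta=\frac{\eta^5}G,\qquad n_1=\Big\lceil\frac{2M}{\theta\eta^2}\Big\rceil.
$$

Let $P_j$ apply $P_V$ in the level-$j$ cell $V$ that contains the current point. Define

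$$\mathcal K_J=P_J,\qquad \mathcal K_j=\mathcal K_{j+1}P_j^s.$$

Thus $\mathcal K_j$ runs the Gibbs sampler in larger and larger cells, ending at level $j$. It preserves $\pi$ and never leaves a level-$j$ cell.

> **Result 4.2 (One particle spreads widely).** For each $j$ there is a sub-Markov kernel $\mathcal G_j\le\mathcal K_j$ with two properties. For $u$ in a level-$j$ cell $V$, the measure $\mathcal G_j(u,\cdot)$ has density at most $M$ with respect to $\pi_V$. The total mass of $\pi\mathcal G_j$ is at least $1-2(J-j)\eta$.

**Algorithm 1: one weighted sample**

1. Set $V=V_0$, $b=1$ and $\rho=Q_{V_0}$.
2. For $j=0,\dots,J-1$:
   - Draw $n_1$ independent particles from $\rho$.
   - Choose a child of $V$ with probability equal to its share of the particles. Multiply $b$ by this share, and replace $V$ by the child.
   - Let $\rho$ be the distribution obtained by picking a uniformly random particle in $V$ and applying $\mathcal K_{j+1}$.
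3. Draw $y$ uniformly from $V$. Output $y$ with weight $f(y)\operatorname{vol}(V)/b$.

We run the algorithm $n_2=\lceil4\cdot10^4N^{2\kappa}/(\theta\varepsilon^2)\rceil$ times. The average weight estimates $\int f$, and we obtain a sample by selecting one output in proportion to its weight.

### 4.3 Running time theorem

> **Theorem 4.3.** Let $q$ be any integrable product (1) of size $L$, with unary weights, and let $2^{-L}\le\varepsilon\le1/2$. In time
> $$L^{O(\lceil\nu\rceil\log L)}\,\varepsilon^{-O(1)},$$
> the procedure above estimates $C_\alpha$ to relative error $\varepsilon$ with probability at least $0.9$. It also produces a sample within total variation distance $\varepsilon$ of $q$. The implied constants are absolute.

The running time is polynomial in $N^{\kappa T}$, the inverse probability of guessing all of the scout's hints. The factor $\kappa=\lceil2\nu\rceil$ arises because $f$ contains $S$ to the power $-\nu/2$, so Result 2.2 must divide the error by a multiple of $\nu$. The factor $T$ counts the rounds needed to shrink a polynomial error to a constant. Appendix D proves the three statements of this section.

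## 5 Discussion of contributions, limitations, and future work

We have shown how far the sampling step of [1] can be improved. Its exponential dependence on dimension can be removed whenever $\nu$ is polylogarithmic. Under SETH, an exponent linear in $\nu$ cannot be removed.

The results have limits. We have not proved a polynomial bound at fixed $\nu$. The algorithm's exponents are far too large for practical use, and its running time depends on the weights in unary. The lower bound is conditional and uses very narrow experts, so it does not show that products fitted in practice are hard.

The main open question is whether $L^{O(\lceil\nu\rceil)}$ is achievable. One route would be to show that the scout's hints in different rounds share most of their information.

# Appendix

## A Related work

**Feynman integrals and heavy tails.** Borinsky [4] samples Feynman integrals using a piecewise linear approximation of the log-integrand, with preprocessing exponential in the number of factors. We use such an approximation only to truncate the domain. Convexity of a log-determinant in logarithmic scale variables is used by Brydges and Spencer [5]. Milinanni et al. [6] prove rapid mixing for heavy-tailed targets under a concavity assumption that a general PoE does not satisfy.

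**Bases.** The distribution $p_y$ is volume sampling [7]. The one-swap estimate in Appendix B.2 is the maximal-volume argument [8].

**Proximal samplers.** Alternating between a parameter and an observation from an exponential family is the non-Euclidean proximal sampler of [9, 10]. Those analyses need log-concavity or a Poincaré inequality for the target. Our contraction argument is modeled on the Bregman proximal point method [11], and it uses the transport inequality of [12, 13]. The hints are what allow it to handle a multimodal target.

**Multimodal sampling.** Koehler et al. [14] show that a few samples can regenerate a distribution with a higher-order spectral gap. Result 4.2 plays the role of that gap here. Other guarantees assume warm starts or mixing within modes [15, 16], whereas we derive what we need from the form of the PoE. Descending through nested cells follows the self-reduction of [17].

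**Lower bounds.** Splitting the variables of a formula into blocks is a standard device [18]. The closest application that we know is to sparse regression [19].

## B Latent variable model: additional details

### B.1 Truncation

Let

$$\tau(y)=\tfrac12\max_By(B)+\tfrac\nu2\max_ky_k-\alpha\cdot y.$$

There are at most $n^D$ bases, and their squared determinants lie between $e^{-\mathrm{poly}(L)}$ and $e^{\mathrm{poly}(L)}$. Also $\sum_ke^{y_k}\le S(y)\le\sum_ke^{y_k}A_k(0)$. Hence $|\log f+\tau|\le\mathrm{poly}(L)$ everywhere.

View $\tau$ as a function on $\mathbb R^K$. It is unchanged by adding a constant to all coordinates. By the greedy algorithm for maximum-weight bases, it is linear on each cone where the order of the coordinates is fixed. For a nonempty proper set $I$ of experts,

$$\tau(1_I)=\tfrac12\operatorname{rank}\sum_{k\in I}\Lambda_k+\tfrac\nu2-\sum_{k\in I}\alpha_k.$$

This number is positive. Otherwise $f$ would be bounded below on a tube around a ray, contradicting (2). Its denominator is at most $2L$, so it is at least $1/(2L)$.

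By linearity on the cones, $\tau(y)\ge\|y\|_\infty/(2L)$ when $y_K=0$. The unit cube contributes at least $e^{-\mathrm{poly}(L)}$ to $\int f$, so a polynomial radius $R$ suffices.

### B.2 Proof of Result 2.2

**Step 1.** *A basis that no swap improves much is a good substitute for the minimizer.* Fix $y$ and write $p=p_y$. Let $g(B)\ge1$ be the maximum of $p(B')/p(B)$ over $B'=B$ and the bases one swap from $B$.

Rescale each row $a_i$ by $e^{y_{k(i)}/2}$, and let $\ell_i(z)=a_i^\top(z-\mu_{k(i)})$. Then

$$\sum_ke^{y_k}A_k(z)=\sum_ke^{y_k}+\|\ell(z)\|^2.$$

Expand $a_j=\sum_{i\in B}c_{ji}a_i$. Cramer's rule gives $c_{ji}^2\le g(B)$. If $z_*$ attains the minimum in $S(y)$, then

$$\ell_j(z_B)=\ell_j(z_*)-\sum_{i\in B}c_{ji}\ell_i(z_*).$$

Therefore $\|\ell(z_B)\|\le(1+\sqrt{nDg(B)})\,\|\ell(z_*)\|$, and so $S_B\le Ng(B)S$.

**Step 2.** *The gains from successive swaps telescope.* Starting at $B_0=B$, choose $B_{t+1}$ to attain $g(B_t)$. Each of $B_0,\dots,B_\kappa$ equals $B^h$ for some hint. By Step 1,

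$$e^{\kappa\delta(B,y)}\le\prod_{t<\kappa}Ng(B_t)=N^\kappa\,\frac{p(B_\kappa)}{p(B)}.$$

Swaps are reversible, so each basis is the endpoint of at most $N^\kappa$ starting bases. Thus $\mathbb E_{B\sim p}\,e^{\kappa\delta(B,y)}\le N^{2\kappa}$. The result follows from the inequality $\mathbb E_\lambda X\le\mathrm{KL}(\lambda\|p)+\log\mathbb E_pe^X$. ∎

## C Proof of the lower bound

**Step 1.** *We construct the product.* Take a formula with $v$ variables and $m$ clauses, none empty or tautological. Put $r=\nu-1$. After adding dummy variables, split the variables into $r$ equal blocks, each with $d=2^{\lceil v/r\rceil}$ partial assignments. Work on the affine space

$$\{x\in\mathbb R^{r\times d}:\textstyle\sum_ix_{ji}=1\text{ for every }j\}.$$

We identify it with $\mathbb R^D$, where $D=r(d-1)$, by dropping the last coordinate of each block.

For a clause $c$, let $s_c(x)$ be the sum of those $x_{ji}$ for which partial assignment $i$ of block $j$ satisfies $c$. Set $K=r(d+m)$ and $a=1/K$. We use one expert for each of the following $K$ nonconstant affine functions $u$:

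- $u=x_{ji}$, with weight $(1+a)/2$;
- $u=s_c-l$ for $l=1,\dots,r$, with weight $a/2$.

Twice the total weight is $rd+1=D+\nu$, as required.

Each $u$ has linear coefficients in $\{0,\pm1\}$ and a constant term of magnitude at most $r$. It therefore has an integer zero $\mu_u$ with $\|\mu_u\|\le r$. Its expert is

$$A_u(z)=1+t^2u(z)^2+t^{-2}\|z-\mu_u\|^2.$$

Here $t=(5^KK^K\Theta^2)^K$ and $\Theta=K^{c_0K}$, for a sufficiently large absolute integer $c_0$. The scale matrices are positive definite, and $L\le K^{O(1)}$.

Let $\varphi(u)=(t^{-2}+u^2)^{-1/2}$. The integrand of $C_\alpha$ is at most

$$
t^{-(D+\nu)}\prod_{j,i}\varphi(x_{ji})^{1+a}\prod_{c,l}\varphi(s_c-l)^a. \tag{4}
$$

In each block, call the coordinate of largest magnitude *leading*. The leading coordinates decode $x$ into an assignment, which divides the space into $d^r$ regions. In each region we integrate over the $D$ nonleading coordinates. This change of variables has Jacobian one. Put

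$$C_0=t^{a(D+m)-(D+\nu)}.$$

**Step 2.** *The region of a satisfying assignment contributes at least $C_0/\Theta$.* Restrict to the cube where every nonleading coordinate has magnitude at most $1/(Dt)$. There $\|z-\mu_u\|\le4r\le t$, so the integrand is at least $2^{-K}$ times (4).

On this cube, $\varphi\ge t/2$ for nonleading coordinates and $\varphi\ge1/3$ for leading ones. Each $s_c$ is within $1/t$ of an integer in $\{1,\dots,r\}$. Hence one of the values $\varphi(s_c-l)$ is at least $t/2$, and the others are at least $1/(2r)$. Multiplying by the volume $(2/(Dt))^D$ proves the claim.

**Step 3.** *The region of a falsifying assignment contributes at most $\Theta C_0t^{-a}$.* Leading coordinates have magnitude at least $1/d$, so together they contribute at most $d^{2r}$ to (4). For each clause,

$$\prod_l\varphi(s_c-l)\le2^rt,$$

and the bound improves to $2^r$ when $s_c\le1/2$. We also have

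$$\int_{\mathbb R}\varphi^{1+a}\le\frac{4t^a}a,\qquad\int_{|u|>1/(2D)}\varphi^{1+a}\le\frac{4D}a.$$

Fix a falsified clause $c$. Then $s_c$ is a sum of nonleading coordinates. Either $s_c\le1/2$, or one of the $D$ nonleading coordinates exceeds $1/(2D)$. In each of these $D+1$ cases we save one of the $D+m$ factors $t^a$. All other factors multiply to $K^{O(K)}$.

**Step 4.** *Either task decides the formula.* There are at most $K^K$ regions, so the falsifying regions contribute at most $5^{-K}C_0/\Theta$ in total. A $2^K$-approximation of $C_\alpha$ therefore decides satisfiability. If the formula is satisfiable, a sample within total variation distance $1/2$ decodes to a satisfying assignment with probability at least $1/2-5^{-K}$.

For fixed $r$, the reduction and the supposed algorithm together take time

$$O\big(2^{v[(1-\beta)(r+1)+b']/r}\,m^{b'}\big),$$

where $b'$ depends only on $b$. For large $r$, the exponent of 2 is at most $(1-\beta/2)v$. This contradicts SETH. ∎

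## D Proofs for the algorithm

### D.1 A transport inequality

We need the inequality of [12] and [13, Proposition 1] on a box. Let $e^{-\phi}$ be a probability density on a box, with $\phi$ smooth, and let $\sigma$ be a bounded probability density on the same box. Then there is a coupling $X\sim e^{-\phi}$, $Y\sim\sigma$ with

$$
\mathbb E\big[\phi(Y)-\phi(X)-\nabla\phi(X)\cdot(Y-X)\big]\le\mathrm{KL}(\sigma\,\|\,e^{-\phi}). \tag{5}
$$

Here is a short proof. Take the optimal coupling for quadratic cost, and let $X_u=(1-u)X+uY$. The differential entropy $\mathcal H(X_u)$ is concave in $u$ [20], and $\mathcal H(X)=\mathbb E\phi(X)$. Hence

$$0\le\mathrm{KL}(\operatorname{law}X_u\,\|\,e^{-\phi})\le\mathbb E\phi(X_u)-(1-u)\mathbb E\phi(X)-u\mathcal H(Y).$$

Dividing by $u$ and letting $u\to0$ gives (5).

### D.2 Proof of Result 4.1

We drop the subscript $V$. We may assume that $\pi(A)>0$. Let $\sigma=\pi(\cdot\mid A)$ and $I=\log(1/\pi(A))$.

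**Step 1.** *We guide the scout toward a target.* Let $Y\sim\sigma$, and let $X_0$ be the center of $V$. Given the pair $(Y,X_{t-1})$:

- draw $B_t\sim p_{X_{t-1}}$;
- let $h_t$ be the first hint that attains $\delta(B_t,Y)$, and put $\omega_t=(B_t,h_t)$;
- conditionally on $\omega_t$, couple $X_t\sim\Pi(\cdot\mid\omega_t)$ with $Y$ as in (5).

This process is used only in the analysis. The unguided scout chooses each hint with probability $N^{-\kappa}$. By induction, the law of $X_t$ is at most $N^{\kappa t}$ times the scout's law after $t$ moves. In particular,

$$
\operatorname{law}X_T\le N^{\kappa T}Q. \tag{6}
$$

**Step 2.** *A small transport cost gives a small relative entropy.* Define

$$W_t=\mathbb E\,\Delta(Y,X_t),\qquad H_t=\mathrm{KL}\big(\operatorname{law}(Y,\omega_t)\,\|\,\Pi\big).$$

By (3) and convexity of relative entropy,

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(B_t\mid Y)\,\|\,p_Y\big)\le W_{t-1}.$$

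Result 2.2 then gives $\mathbb E\,\delta(B_t,Y)\le W_{t-1}/\kappa+2\log N$.

The hint $h_t$ is determined by $(B_t,Y)$. Since $F\le N^\kappa f$,

$$\Pi(\omega_t\mid Y)\ge N^{-\kappa}\,p_Y(B_t)\,e^{-\nu\delta(B_t,Y)/2}.$$

We apply the chain rule, conditioning on $Y$, and use $\kappa\ge2\nu$:

$$
H_t\le I+W_{t-1}+\tfrac\nu2\,\mathbb E\,\delta(B_t,Y)+\kappa\log N\le I+\tfrac54W_{t-1}+\tfrac32\kappa\log N. \tag{7}
$$

**Step 3.** *A small relative entropy gives a smaller transport cost.* By Result 2.3, the Bregman divergence of $-\log f_\omega$ is at least $\frac32\Delta$. We apply (5) and then the chain rule, now conditioning on $\omega_t$:

$$
\tfrac32W_t\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y\mid\omega_t)\,\|\,\Pi(\cdot\mid\omega_t)\big)\le H_t. \tag{8}
$$

Together, (7) and (8) give

$$H_{t+1}\le I+\tfrac32\kappa\log N+\tfrac56H_t.$$

Initially $W_0\le2DR$, because $\log p_y(B)$ is $2D$-Lipschitz in $\ell_\infty$. Our choice of $T$ makes $(5/6)^{T-1}\cdot3DR\le1$. Therefore

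$$H_T\le H:=6I+9\kappa\log N+1.$$

**Step 4.** *We deduce both claims.* By (8) and joint convexity, $\mathrm{KL}(\sigma\,\|\operatorname{law}X_T)\le H$. Since $\sigma(A)=1$, we obtain $\Pr(X_T\in A)\ge e^{-H}$. Combining this with (6) proves (a).

For (b), draw $X'\sim\Pi(\cdot\mid\omega_T)$, conditionally independently of $Y$. Then $X'$ has the same law as $X_T$. By data processing,

$$\mathrm{KL}\big(\operatorname{law}(Y,X')\,\|\,\pi(dy)P(y,dx)\big)\le H.$$

If $Q(E)<1/G$, then (6) shows that the event $\{Y\in A,\ X'\notin E\}$ has probability at least $1/2$. Applying data processing to this event gives

$$\tfrac12\log\frac1{\Phi(A,V\setminus E)}-\log2\le H.$$

Thus $\Phi(A,V\setminus E)\ge\pi(A)^{12}N^{-18\kappa}/(4e^2)\ge\pi(A)^{12}/G$. ∎

### D.3 Proof of Result 4.2

We use downward induction on $j$. On a leaf, $P_V(u,\cdot)$ has density at most $4\le M$ with respect to $\pi_V$, so we take $\mathcal G_J=P_J$.

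**Step 1.** *We pass from the children to their parent.* Let $V$ be a level-$j$ cell. If a child $V'$ has $\pi_V(V')<\eta$, set $\mathcal G_{j+1}(u,\cdot)$ to zero for $u\in V'$. This discards mass at most $\eta\pi(V)$. What remains has a density $g(u,y)$ with respect to $\pi_V$, and

$$
g\le M/\eta,\qquad\int g(u,y)\,\pi_V(dy)\le1,\qquad\int g(u,y)\,\pi_V(du)\le1. \tag{9}
$$

The last bound holds because $\mathcal K_{j+1}$ preserves $\pi_V$.

By reversibility, the density after $s$ further Gibbs steps is $g'(u,\cdot)=P_V^s\,g(u,\cdot)$, which also satisfies (9). We give $\mathcal G_j$ the density $\min(g',M)$. It remains to show that

$$\iint(g'-M)_+\,d\pi_V\,d\pi_V\le\eta.$$

**Step 2.** *A density that remains large must be large on a trap.* Call $u$ *heavy* if $\int(g'(u,y)-M)_+\,\pi_V(dy)>\eta/2$. For a heavy $u$, let

$$A=\{y:g'(u,y)>M\},\qquad E=\{y:g'(u,y)>M/2\}.$$

By (9), $\pi_V(A)\ge\eta^2/(2M)$.

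The Dirichlet form of $g'(u,\cdot)$ is at least $(M/2)^2\,\Phi_V(A,V\setminus E)$. Because $x^{2s}(1-x)\le1/(2s)$ on $[0,1]$, it is also at most

$$\frac{\|g(u,\cdot)\|_{L^2(\pi_V)}^2}{2s}\le\frac M{2\eta s}.$$

Hence

$$\Phi_V(A,V\setminus E)\le\frac1{2Gs}<\frac{\pi_V(A)^{12}}G.$$

Result 4.1(b) forces $Q_V(E)\ge1/G$.

**Step 3.** *Few starting points are heavy.* For every heavy $u$, Step 2 gives

$$\int g'(u,y)\,Q_V(dy)\ge\frac M{2G}=\frac2\eta.$$

The measure $Q_V$ does not depend on $u$, so by (9) this integral has mean at most 1 over $u\sim\pi_V$. Thus the heavy points have mass at most $\eta/2$, and each contributes at most 1 to the excess. The other points contribute at most $\eta/2$ in total. ∎

### D.4 Proof of Theorem 4.3

Imagine generating the particles in every cell that can be reached, and not only along the chosen path. This defines a value $b(V)$ and a distribution $\rho_V$ for each such cell. Set $b(V)=0$ for the others.

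Let $\rho_j=\sum_Vb(V)\rho_V$, summed over level $j$, and write $\|\cdot\|$ for total absolute mass. We track the deficit

$$d_j=\|(\theta\pi-\rho_j)_+\|.$$

**Step 1.** *The initial deficit is small.* Let $A$ be the set where the density of $Q_{V_0}$ is below that of $\theta\pi$. By Result 4.1(a), $\pi(A)^6/G\le\theta\pi(A)$. Hence $\pi(A)\le\eta$, and $d_0\le\theta\eta$.

**Step 2.** *Each level adds little to the deficit.* Condition on the particles that determine $\rho_j$. Let $\lambda=\min(\theta\pi,\rho_j)$, let $\chi=d\lambda/d\rho_j\le1$, and write $\mathcal G=\mathcal G_{j+1}$. If $x_{V,i}$ are the particles drawn in $V$, then

$$\rho_{j+1}\ \ge\ \xi:=\sum_V\frac{b(V)}{n_1}\sum_i\chi(x_{V,i})\,\mathcal G(x_{V,i},\cdot),\qquad\mathbb E\,\xi=\lambda\mathcal G.$$

By Result 4.2,

$$\|\theta\pi-\lambda\mathcal G\|\le\theta\|\pi-\pi\mathcal G\|+\|(\theta\pi-\lambda)\mathcal G\|\le2J\eta\theta+d_j.$$

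Let $V'$ be a child of $V$, and let $g\le M$ be the density of $\mathcal G$ with respect to $\pi_{V'}$. The density of $\xi$ at $y\in V'$ has variance at most

$$\frac{b(V)M}{n_1}\int_{V'}g(x,y)\,\lambda(dx).$$

Integrating against $\pi_{V'}(dy)$ gives at most $b(V)M\theta\pi(V')/n_1$. We apply Cauchy–Schwarz within each child, and then across the children:

$$\mathbb E\|\xi-\lambda\mathcal G\|\le\sum_{V'}\sqrt{\frac{b(V)M\theta\,\pi(V')}{n_1}}\le\sqrt{\frac{2M\theta}{n_1}}\le\theta\eta.$$

Thus $\mathbb E\,d_{j+1}\le\mathbb E\,d_j+(2J+1)\theta\eta$, and so $\mathbb E\,d_J\le4J^2\theta\eta$.

**Step 3.** *The importance weights are bounded on almost all of the mass.* Call a leaf *starved* if $b(V)<\theta\pi(V)/2$. By Step 2, the starved leaves have expected $\pi$-mass at most $8J^2\eta$.

Let $Z=\int_{V_0}f$, and let $\pi_f=f/Z$ on $V_0$. Result 2.3 gives $\pi_f\le N^{2\kappa}\pi$. The expected $\pi_f$-mass of the starved leaves is therefore at most

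$$\zeta=8J^2N^{2\kappa}\eta=\varepsilon/100.$$

Given all the particles, Algorithm 1 reaches the leaf $V$ with probability $b(V)$. Let $\varpi$ be its output weight. For every function $\psi$ with values in $[0,1]$,

$$
\pi_f(\psi)-\zeta\le\frac{\mathbb E[\varpi\,\psi(y);\ \text{not starved}]}Z\le\frac{\mathbb E[\varpi\,\psi(y)]}Z\le\pi_f(\psi). \tag{10}
$$

On a leaf that is not starved,

$$\varpi\le\frac{2Z\pi_f(V)}{b(V)}\le\frac{4N^{2\kappa}Z}\theta.$$

**Step 4.** *Averaging and resampling are accurate.* Let $\hat Z$ be the average of the $n_2$ weights. Split each weight according to whether its leaf is starved. By Step 3,

$$\mathbb E\,|\hat Z/Z-1|\le\sqrt{\frac{4N^{2\kappa}}{\theta n_2}}+2\zeta\le0.03\,\varepsilon.$$

Markov's inequality, the truncation bound and (2) give the claim about $C_\alpha$.

The self-normalized average of $\psi$ differs from $\sum_i\varpi_i\psi(y_i)/(n_2Z)$ by at most $|\hat Z/Z-1|$. By (10), the resampled point is within $0.04\,\varepsilon$ of $\pi_f$ in total variation. Truncation adds at most $\varepsilon/8$, and drawing $z$ given $y$ adds nothing.

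**Step 5.** *We bound the running time.* Two published primitives are needed.

- The distribution $p_y$ is a projection determinantal process, which can be sampled in polynomial time [21].
- A log-concave density on a box can be sampled to total variation error $\varepsilon'$ in time $\mathrm{poly}(L,\log(1/\varepsilon'))$, provided that its dimension, its log-Lipschitz constant, the side lengths and their inverses are polynomially bounded, and that it can be evaluated in polynomial time [22]. This covers $\Pi_V(\cdot\mid\omega)$.

To draw $\omega$ given $y$, we propose $B\sim p_y$ and a uniform hint, and we accept with probability $(S/S_{B^h})^{\nu/2}$. The acceptance rate is $N^{-\kappa}F/f\ge N^{-2\kappa}$.

The parameters $s$, $n_1$ and $n_2$ are polynomial in $G$, $L$ and $1/\varepsilon$. So is the total number of calls to these primitives. We can therefore cap the rejection loops and choose $\varepsilon'$ so that their accumulated error is below $\varepsilon/100$. Finally,

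$$\log G=O(\kappa T\log N)=O(\lceil\nu\rceil\log^2L),$$

which gives the stated running time. ∎
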